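\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}

\title{\LARGE \bf A Square-Root Law for Private Optimal Power Flow Data\\ under Random Costs and Bounded Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the private release of the dispatch computed by an optimal power flow (OPF) problem whose loads are confidential. Noise calibrated to the worst-case sensitivity depends on the network and can be arbitrarily large. We remove this dependence when each generator cost is random, with conditional density at most $1/\sigma$, and the nodal prices at the operating point are bounded by $\Lambda$. For $r$ generators of capacity $U$, our mechanism hides load changes of size $\Delta$ with privacy loss $\varrho\le1$. Its expected error, averaged over the generators, is $O(\log^{3/2}(2r)\sqrt{U\Lambda\Delta/(\sigma\varrho)})$ on every DC network. Privacy holds for all costs and loads. Whenever $\Lambda\ge100\sigma$ and the square root is at most $U$, there are networks on which this error is optimal up to the logarithmic factor. The upper bound extends to nonconvex models, including AC OPF, under an exact penalty condition.
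\end{abstract}

\section{Introduction}
Grid operators would like to publish what each generator or region produces, but the dispatch is computed from loads that must stay confidential. Differential privacy \cite{DMNS} makes this conflict quantitative. For DC OPF, Zhou, Anderson and Low \cite{ZAL} tied the required Laplace noise to how far the network is from being monotone. Radial networks need little noise. A ring of $N$ buses can amplify a load change about $N$ times, and they suggested that every mechanism will struggle on such networks. Even computing the worst amplification leads to a difficult discrete search \cite{AZL}. Other work randomizes the dispatch of a distribution grid \cite{DFVPK}, releases synthetic inputs that keep the OPF problem realistic \cite{MFV,DB}, or controls the objective and constraints of a private linear program \cite{HRRU}. To our knowledge, none of these results gives a nontrivial bound on the distance to the true dispatch that is uniform over meshed networks.

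We prove such a bound under two conditions. The costs are slightly random, as in smoothed analysis \cite{ST,BV}: given the others, each has density at most $1/\sigma$. The nodal prices at the actual operating point are at most $\Lambda$ in absolute value. For generators of capacity $U$, load changes of size $\Delta$ and privacy loss $\varrho\le1$, the error is then governed by
\begin{equation}\label{eq:law}
\tau=\sqrt{\frac{U\Lambda\Delta}{\sigma\varrho}} .
\end{equation}
All $r$ generator outputs can be released together with expected average error $O(\tau\log^{3/2}(2r))$ (Theorem~\ref{thm:main}). The topology, susceptances, line limits, number of loads and number of congested lines do not appear. The same bound holds for nonconvex models when a penalty of $\Lambda$ on load mismatch is exact (Theorem~\ref{thm:general}). Conversely, for $\Lambda\ge100\sigma$ there are DC networks on which every mechanism has error $\Omega(\min\{U,\tau\})$ (Theorem~\ref{thm:lower}). We also show that large sensitivities at bounded prices are rare on every DC network when both a cost and a load are random (Theorem~\ref{thm:area}).

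The upper bound has two ingredients. First, random costs force the set of nearly optimal dispatches to have small Gaussian width. The stabilizing effect of a random linear term is familiar from discrete optimization \cite{BV}, online learning \cite{ALST} and objective perturbation \cite{NRVW}, and our curvature estimate follows the smoothing viewpoint of \cite{ALST}. Second, we apply the exponential mechanism \cite{MT,BST} to random blocks of coordinates whose sizes double. Each block confines the later ones to a thin section of the nearly optimal set. Subspace recursion \cite{HT} and random projection \cite{Nik} have been used for linear queries. For nonlinear queries, the inverse sensitivity mechanism \cite{AD} also adapts to the operating point, but its general guarantee involves a neighborhood whose radius grows linearly with the number of outputs.

The two conditions are used only for accuracy. Privacy holds for every cost and load vector, against an adversary who knows the costs, and the operator does not change its dispatch. The accuracy guarantee is an expectation over the costs and an average over the outputs. It does not bound the largest error, and we have not optimized the constants. On nearly monotone networks the Laplace mechanism of \cite{ZAL} remains the better choice.

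\section{Background}

\subsection*{Notation}
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The indicator of an event $\mathcal P$ is $\one_{\mathcal P}$. The Gaussian width of a nonempty bounded set $S\subset\R^r$ is $w(S)=\E\sup_{y\in S}\gamma^\T y$, where $\gamma$ is a standard Gaussian vector. Diameters are Euclidean.

\subsection{System Model}
The network is a connected graph with $N_G$ generator buses and $N_L$ load buses, incidence matrix $\mathbf C$, and a diagonal matrix $\mathbf B$ of positive susceptances. Let $\X$ be the set of pairs $(g,\ell)\in\R^{N_G}\times\R^{N_L}$ of generations and loads for which some angle vector $\theta$ satisfies
\begin{gather*}
\mathbf{CBC}^\T\theta=\begin{bmatrix}g\\-\ell\end{bmatrix},\\
\underline g\le g\le\overline g,\qquad \underline p\le \mathbf{BC}^\T\theta\le\overline p .
\end{gather*}
All limits are finite and $0\le\underline g<\overline g$, so $\X$ is a polytope.

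The generators are partitioned into $r$ regions. The matrix $A\in\{0,1\}^{r\times N_G}$ sums generation by region, and $U=A\overline g$ is the vector of regional capacities. Taking one region per generator gives the full dispatch.

\subsection{Optimal Power Flow}
For unit costs $f$ and loads $d$, the DC OPF problem is
\begin{equation}\label{eq:opf}
v(f,d)=\min\{f^\T g:\ (g,d)\in\X\},
\end{equation}
with $v=+\infty$ if $d$ is infeasible. We write $g^\star$ for an optimal dispatch. A \emph{price vector} at $(f,d)$ is a $\lambda\in\R^{N_L}$ such that
\begin{equation}\label{eq:price}
v(f,\ell)\ge v(f,d)+\lambda^\T(\ell-d)\quad\text{for all }\ell .
\end{equation}
By linear programming duality, these are the locational marginal prices at the load buses.

\subsection{Differential Privacy}
Two load vectors are \emph{adjacent} if they differ at one bus, by at most $\Delta$. A mechanism $\M$ is a randomized function of $(f,d)$. The network and the costs are public.

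\begin{definition}[\cite{ZAL}]
The mechanism $\M$ is $(\Delta,\varrho)$-differentially private if
\[
\mathbb P\{\M(f,d)\in\mathcal W\}\le e^{\varrho}\,\mathbb P\{\M(f,d')\in\mathcal W\}
\]
for every fixed $f$, all adjacent feasible $d,d'$ and all measurable $\mathcal W$.
\end{definition}

We assume $0<\varrho\le1$ throughout. Regional loads have $\ell_1$-sensitivity $\Delta$ and can be released separately by the Laplace mechanism. We therefore concentrate on the query $Ag^\star$.

\section{Preliminaries}

\subsection{Random Costs and Bounded Prices}

\begin{assumption}\label{as:cost}
The cost vector is $f=f^0+A^\T\xi$, where $f^0$ is arbitrary and fixed and $\xi\in\R^r$ is random. For each $i$, the conditional law of $\xi_i$ given the other coordinates has a density bounded by $1/\sigma_i$.
\end{assumption}

For example, the $\xi_i$ may be independent fuel price shifts, uniform on intervals of length $\sigma_i$. The optimal cost is concave in $\xi_i$ with supergradient $(Ag^\star)_i$. Hence $Ag^\star$ is almost surely the same for all optimal dispatches.

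Fix a public number $\Lambda>0$ and define the penalized cost
\begin{equation}\label{eq:pen}
V(f,d)=\min_{(g,\ell)\in\X}\ f^\T g+\Lambda\|\ell-d\|_1 .
\end{equation}

\begin{lemma}\label{lem:pen}
For all $f,d,d'$ we have $|V(f,d)-V(f,d')|\le\Lambda\|d-d'\|_1$. If $d$ is feasible and some price vector at $(f,d)$ has $\|\lambda\|_\infty\le\Lambda$, then $V(f,d)=v(f,d)$.
\end{lemma}
\begin{proof}
The first claim is the triangle inequality. For the second, $V\le v$ always holds, and \eqref{eq:price} gives $v(f,\ell)+\Lambda\|\ell-d\|_1\ge v(f,d)$ for every $\ell$.
\end{proof}

\subsection{Typical Sensitivity}
The next result explains why worst-case sensitivity is a poor guide at bounded prices. It is not needed for the mechanism.

Fix a region $i$ and a load bus $j$. Add $t$ to the unit costs in region $i$, set load $j$ to $z$, and hold all other data fixed. For almost every feasible $(t,z)$, the price $\lambda_j$ and the sensitivity $S=\partial(Ag^\star)_i/\partial z$ are well defined. Put $S=0$ at infeasible points.

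\begin{theorem}\label{thm:area}
On every DC network,
\[
\iint S^2\,\one_{\{|\lambda_j|\le\Lambda\}}\,dt\,dz\le 2U_i\Lambda .
\]
In particular, if $(t,z)$ is random with density at most $1/(\sigma\sigma')$, then for every $a>0$,
\[
\mathbb P\{|S|\ge a,\ |\lambda_j|\le\Lambda\}\le\frac{2U_i\Lambda}{\sigma\sigma' a^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:area}.
\end{proof}

\subsection{Nearly Optimal Dispatches}\label{sec:near}
To release many outputs together, we need to control the shape of the set of nearly optimal solutions. Define the public constants
\begin{gather*}
\kappa=\sum_{i=1}^r\frac{U_i}{\sigma_i},\qquad J=1+\lceil\log_2r\rceil,\qquad R=\|U\|_2,\\
T=\frac{4J\Lambda\Delta}{\varrho},\qquad L=r\sqrt{2T/\kappa}.
\end{gather*}
For given $(f,d)$, assign to each $y\in\R^r$ the score
\begin{equation}\label{eq:psi}
\psi(y)=\max_{\|\zeta\|_2\le L}\ V(f+A^\T\zeta,d)-\zeta^\T y .
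\end{equation}
By the minimax theorem,
\begin{equation}\label{eq:socp}
\psi(y)=\min_{(g,\ell)\in\X} f^\T g+\Lambda\|\ell-d\|_1+L\|Ag-y\|_2 .
\end{equation}
Thus $\psi(y)$ is the cost of operating with regional outputs close to $y$. We use \eqref{eq:socp} only for computation. Let
\[
\N(s)=\{y\in\R^r:\ \psi(y)\le V(f,d)+s\}.
\]

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex and $L$-Lipschitz, and the sets $\N(s)$ are compact. Replacing $d$ by an adjacent vector changes $\psi$ by at most $\Lambda\Delta$ at every point. The minimum of $\psi$ is $V(f,d)$, and it is attained at $Ag$ for every minimizer $(g,\ell)$ of \eqref{eq:pen}.
\end{lemma}
\begin{proof}
Convexity and the Lipschitz bound are immediate from \eqref{eq:psi}, and the sensitivity bound follows from Lemma~\ref{lem:pen}. Since $\|Ag\|_2\le R$ on $\X$, we have $\psi(y)\ge V(f,d)+L(\|y\|_2-R)$, which gives compactness. Taking $\zeta=0$ shows that $\psi\ge V(f,d)$. If $(g,\ell)$ minimizes \eqref{eq:pen}, then $V(f+A^\T\zeta,d)\le V(f,d)+\zeta^\T Ag$ for all $\zeta$, so $\psi(Ag)=V(f,d)$.
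\end{proof}

\begin{lemma}\label{lem:width}
Under Assumption~\ref{as:cost}, for every $d$ and $0<s\le rT$,
\[
\E_\xi\,w(\N(s))\le\sqrt{2\kappa s}.
\]
\end{lemma}
\begin{proof}
Write $W(\xi)=V(f^0+A^\T\xi,d)$. This is a minimum of affine functions of $\xi$ whose $i$th slope lies in $[0,U_i]$. Let $Z$ be uniform on the sphere of radius $\sqrt r$ and independent of $\xi$, and let $\delta=\sqrt{2s/\kappa}$. Then $\|\delta Z\|_2\le L$. Taking $\zeta=-\delta Z$ in \eqref{eq:psi} gives
\[
\delta\sup_{y\in\N(s)}Z^\T y\le s+W(\xi)-W(\xi-\delta Z).
\]
A standard Gaussian vector has a uniform direction and an independent length of mean at most $\sqrt r$. Therefore
\begin{equation}\label{eq:w}
\delta\,w(\N(s))\le s+\E_Z[W(\xi)-W(\xi-\delta Z)].
\end{equation}

We bound the mean of the right side one coordinate at a time. Let $\phi:\R\to\R$ be concave with slopes in $[0,U_i]$, so that $\mu=-\phi''$ is a nonnegative measure of mass at most $U_i$. For $b\ge0$,
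\[
\phi(t)-\frac{\phi(t+b)+\phi(t-b)}2=\frac12\int(b-|t-t'|)_+\,\mu(dt').
\]
This function of $t$ is nonnegative and has integral at most $b^2U_i/2$. Its mean under a density bounded by $1/\sigma_i$ is thus at most $b^2U_i/(2\sigma_i)$.

Condition on $|Z_1|,\dots,|Z_r|$. The signs of the $Z_i$ are then independent and uniform. Pass from $\xi$ to $\xi-\delta Z$ by changing the coordinates in order. At step $i$, also condition on the earlier signs and on all coordinates of $\xi$ except $\xi_i$. The previous paragraph, with $b=\delta|Z_i|$, bounds the expected decrease of $W$ by $\delta^2Z_i^2U_i/(2\sigma_i)$. Since $\E Z_i^2=1$, summing gives
\[
\E[W(\xi)-W(\xi-\delta Z)]\le\delta^2\kappa/2 .
\]
By \eqref{eq:w}, $\E_\xi w(\N(s))\le s/\delta+\delta\kappa/2=\sqrt{2\kappa s}$.
\end{proof}

\section{OPF Privacy}

\subsection{Motivation and Definition}\label{sec:mech}
One draw from the density proportional to $e^{-\psi/T}$ is private, and its expected excess score is at most $rT$. Lemma~\ref{lem:width} then gives an error bound of order $\sqrt{\kappa rT}$, which is $\sqrt r$ times larger than we want. However, a random section of codimension $m$ has diameter of order at most the width divided by $\sqrt m$. If $m$ random coordinates have already been fixed, we can therefore afford the excess score incurred by drawing $m$ more.

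Let $m_0=0$ and $m_j=\min\{2^{j-1},r\}$ for $1\le j\le J$. Then $m_J=r$.

\begin{definition}[Slicing mechanism]
Draw a uniformly random orthogonal $r\times r$ matrix $Q$, and let $Q_j$ consist of its rows $m_{j-1}+1,\dots,m_j$. For $j=1,\dots,J$ in turn, define on the cube $[-R,R]^{m_j-m_{j-1}}$ the function
\begin{multline}\label{eq:h}
h_j(z)=\min\{\psi(y):\ \|Qy\|_\infty\le R,\\
Q_iy=z_i\text{ for }i<j,\ Q_jy=z\},
\end{multline}
and draw $z_j$ from this cube with density proportional to $e^{-h_j(z)/T}$. Output the vector $y$ with $Q_jy=z_j$ for all $j$.
\end{definition}

Each $h_j$ is convex and $L$-Lipschitz. The analysis uses two known facts. The first is the $M^*$ bound of Milman and of Pajor and Tomczak-Jaegermann.

\begin{lemma}[{\cite[Prop.~7.5.2 and Thm.~9.4.2]{Ver}}]\label{lem:mstar}
Let $S\subset\R^r$ be bounded and contain $0$. Then $\diam S\le Cw(S)$. If $F$ is a uniformly random subspace of codimension $m\ge1$, then
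\[
\E\diam(S\cap F)\le C\,w(S)/\sqrt m .
\]
\end{lemma}

The second is a standard property of Gibbs distributions (compare \cite{KV}).

\begin{lemma}\label{lem:gibbs}
Let $h$ be convex and continuous on a cube in $\R^n$, and let $z$ have density proportional to $e^{-h/T}$ there. Then $\E h(z)-\min h\le nT$.
\end{lemma}
\begin{proof}
Translate so that $\min h=h(0)=0$, and put $h=+\infty$ outside the cube. Let $I(\beta)=\int e^{-\beta h}$. By convexity, $\beta h(u/\beta)$ is nonincreasing in $\beta>0$. Hence $\beta^nI(\beta)=\int e^{-\beta h(u/\beta)}du$ is nondecreasing. Its logarithmic derivative at $\beta=1/T$ is $nT-\E h(z)$.
\end{proof}

\begin{proposition}\label{prop:slice}
The slicing mechanism is $(\Delta,\varrho/2)$-differentially private. For every $(f,d)$ and every minimizer $(g,\ell)$ of \eqref{eq:pen},
\[
\E\|\M(f,d)-Ag\|_2\le C\sum_{j=1}^J\frac{w(\N(m_jT))}{\sqrt{m_j}} .
\]
\end{proposition}
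\begin{proof}
Fix $Q$ and $z_1,\dots,z_{j-1}$. The constraints in \eqref{eq:h} do not involve $d$, so passing to adjacent loads changes $h_j$ by at most $\Lambda\Delta$. The conditional density of $z_j$ changes by a factor of at most $e^{2\Lambda\Delta/T}=e^{\varrho/(2J)}$. Multiplying over $j$ proves privacy.

For accuracy, let $y_0=Ag$ and let $y_j$ attain $h_j(z_j)$. The output is $y_J$. The point $y_0$ minimizes $\psi$ and satisfies $\|Qy_0\|_\infty\le R$. Hence $\min h_j=\psi(y_{j-1})$ for every $j$, and the values $\psi(y_j)$ are nondecreasing. Summing Lemma~\ref{lem:gibbs} over the first $j$ blocks gives
\[
\E[\psi(y_j)-\psi(y_0)\mid Q]\le m_jT .
\]
Consequently the number
\[
t_j=\max\Big\{1,\frac{\psi(y_j)-\psi(y_0)}{m_jT}\Big\}
\]
satisfies $\E[t_j\mid Q]\le2$.

By convexity of $\psi$, both $y_0+(y_j-y_0)/t_j$ and $y_0+(y_{j-1}-y_0)/t_j$ belong to $\N(m_jT)$. Their difference lies in
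\[
S_j=\N(m_jT)-\N(m_jT),
\]
a set that does not depend on $Q$. It also lies in the kernel $F_{j-1}$ of the first $m_{j-1}$ rows of $Q$, since $y_j$ and $y_{j-1}$ agree on the earlier blocks. Here $F_0=\R^r$. It follows that
\[
\|y_J-y_0\|_2\le\sum_{j=1}^Jt_j\diam(S_j\cap F_{j-1}).
\]
Take the expectation first given $Q$ and then over $Q$. We have $w(S_j)=2w(\N(m_jT))$, $m_1=1$, and $m_{j-1}\ge m_j/2$ for $j\ge2$. Lemma~\ref{lem:mstar} now gives the bound.
\end{proof}

\subsection{Aggregation Query}
Let $\tau\in\R^r$ have entries
\[
\tau_i=\sqrt{\frac{U_i\Lambda\Delta}{\sigma_i\varrho}} .
\]

\begin{theorem}\label{thm:main}
Fix a DC network, a partition into $r$ regions, positive numbers $\Lambda,\sigma_1,\dots,\sigma_r$, and $p\in\{1,2\}$. There is a $(\Delta,\varrho)$-differentially private mechanism with the following property. Let $d$ be any feasible load vector, let the costs satisfy Assumption~\ref{as:cost}, and let $\mathcal P$ be the event that some price vector at $(f,d)$ has $\|\lambda\|_\infty\le\Lambda$. Then
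\begin{equation}\label{eq:main}
\E\big[\one_{\mathcal P}\|\M(f,d)-Ag^\star\|_p\big]\le C\log^{3/2}(2r)\,\|\tau\|_p ,
\end{equation}
where the expectation is over the costs and the mechanism.
\end{theorem}
\begin{proof}
For $p=2$, use the slicing mechanism. On $\mathcal P$, Lemma~\ref{lem:pen} shows that $(g^\star,d)$ minimizes \eqref{eq:pen}. Apply Proposition~\ref{prop:slice}, drop the indicator from the resulting upper bound, and average over $\xi$. Since $m_jT\le rT$, Lemma~\ref{lem:width} bounds the left side of \eqref{eq:main} by $CJ\sqrt{\kappa T}$. The claim follows from $\kappa T=4J\|\tau\|_2^2$.

For $p=1$, note that Sections~\ref{sec:near} and~\ref{sec:mech} remain valid after the rows of $A$ are rescaled by positive numbers. Multiply row $i$ by $a_i=\tau_i^{-1/2}$. This replaces $U_i$, $\sigma_i$ and $\tau_i$ by $a_iU_i$, $\sigma_i/a_i$ and $\tau_i^{1/2}$. Run the slicing mechanism and undo the scaling. The error vector $e$ then satisfies
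\[
\E\big[\one_{\mathcal P}\|(a_ie_i)_i\|_2\big]\le CJ^{3/2}\|\tau\|_1^{1/2}.
\]
By Cauchy--Schwarz, $\|e\|_1\le\|\tau\|_1^{1/2}\|(a_ie_i)_i\|_2$.
\end{proof}

\begin{remark}
The price condition concerns only the actual pair $(f,d)$. Prices at adjacent loads may be arbitrarily large, and no randomness in the loads is assumed.
\end{remark}

\begin{remark}
For a $(\Delta,\varepsilon)$-monotone system, the mechanism of \cite{ZAL} has expected error $2(\Delta+\varepsilon)/\varrho$ in each region. The parameter $\varepsilon$ must be known, and it is unbounded over networks. The slicing mechanism does not use it. Splitting the privacy budget among $r$ separate applications of the case $r=1$ would multiply each $\tau_i$ by $\sqrt r$. Theorem~\ref{thm:main} replaces this factor by $\log^{3/2}(2r)$.
\end{remark}

\subsection{Computation}
We use the following result of Bassily, Smith and Thakurta \cite[Sec.~6]{BST}. Let $H$ be convex and $K$-Lipschitz on a cube of side $D$ in $\R^n$. One can sample from a density that is pointwise within a factor $e^{\pm\alpha}$ of the density proportional to $e^{-H}$, using a number of operations and evaluations of $H$ that is polynomial in $n$, $KD$ and $1/\alpha$.

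\begin{proposition}
The guarantees of Theorem~\ref{thm:main} can be achieved, in exact arithmetic, by solving second-order cone programs of size polynomial in the network. The number of programs and of other operations is polynomial in $r$, $1/\varrho$ and $\max_iU_i/\tau_i$.
\end{proposition}
\begin{proof}
By \eqref{eq:socp} and \eqref{eq:h}, each value of $h_j$ is the optimum of such a program. For $H=h_j/T$ we have
\[
KD=\frac{2LR}{T}=\frac{2r\|U\|_2}{\sqrt{2J}\,\|\tau\|_2}\le2r\max_i\frac{U_i}{\tau_i}.
\]
The last expression is unchanged by the rescaling used for $p=1$. Sample each block with $\alpha=\varrho/(4J)$. The privacy loss per block is at most $\varrho/(2J)+2\alpha=\varrho/J$. The joint density is at most $e^{\varrho/4}$ times the ideal one, so the expected error grows by at most this factor.
\end{proof}

\subsection{Generalization}
The score \eqref{eq:psi} is convex even if the underlying problem is not. Let $\X$ now be any nonempty compact set of operating states $x$, with continuous maps for the generation $g(x)\in[0,\overline g]$, the served load $\ell(x)$ and an additional cost $c_0(x)$. Define
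\begin{align*}
v(f,d)&=\min\{c_0(x)+f^\T g(x):\ x\in\X,\ \ell(x)=d\},\\
V(f,d)&=\min_{x\in\X}\ c_0(x)+f^\T g(x)+\Lambda\|\ell(x)-d\|_1 .
\end{align*}
This covers AC OPF with losses and voltage limits, nonlinear costs, and unit commitment.

\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} holds in this model, with $g^\star$ a globally optimal dispatch and with $\mathcal P$ the event that $V(f,d)=v(f,d)$. If the operator's dispatch is itself a global minimizer of the penalized problem, then \eqref{eq:main} holds for that dispatch without the indicator.
\end{theorem}
\begin{proof}
The proofs of Lemmas~\ref{lem:psi} and~\ref{lem:width} and of Proposition~\ref{prop:slice} use two properties of $V$. It is $\Lambda$-Lipschitz in $d$ for the $\ell_1$ norm, and it is an attained minimum of affine functions of $f$ with slopes in $[0,\overline g]$. Both hold here. In either case of the theorem, the dispatch comes from a minimizer of the penalized problem. The proof of Theorem~\ref{thm:main} therefore applies.
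\end{proof}

The condition $V=v$ says that no adjustment of the loads saves more than $\Lambda$ per unit. We make no running time claim for nonconvex models.

\section{Bad Topology}
The square root in \eqref{eq:law} cannot be improved, even for linear costs and the DC model. In this section all generators have the same capacity $U$, and $\tau$ is the number in \eqref{eq:law}.

\begin{theorem}\label{thm:lower}
Let $U,\sigma,\Delta>0$, $\Lambda\ge100\sigma$ and $0<\varrho\le1$, and let $r$ be a positive multiple of $3$. There are a DC network with $r$ generators of capacity $U$, independent costs that are uniform on intervals of length $\sigma$, and a finite set $\mathcal D$ of positive feasible load vectors such that:
\begin{enumerate}
\item for every possible $f$ and every $d\in\mathcal D$, some price vector has $\|\lambda\|_\infty\le\Lambda$;
\item every $(\Delta,\varrho)$-differentially private mechanism satisfies, for some $d\in\mathcal D$,
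\[
\frac1r\,\E\|\M(f,d)-g^\star\|_1\ge c\min\{U,\tau\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In the construction, the line limits on two feeders describe two interleaved polygons that approximate the same parabola. A small load change determines which polygon is binding. For almost every cost vector the optimum then moves from a vertex of one polygon to a vertex of the other.

Reporting zero always has error at most $U$ per generator. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore show that, for these parameters, the best average error that can be guaranteed on all DC networks with prices bounded by $\Lambda$ lies between
\[
c\min\{U,\tau\}\quad\text{and}\quad C\log^{3/2}(2r)\min\{U,\tau\}.
\]
In particular, the concern raised in \cite{ZAL} is justified when $\Lambda/\sigma$ is at least $\max\{100,\varrho U/\Delta\}$. On some networks, every mechanism then errs by a constant fraction of capacity.

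\section{Conclusion}
Under random costs and bounded prices, the optimal dispatch of any DC network can be released privately with an expected average error that does not depend on the topology. The error is proportional to $\sqrt{\Delta/\varrho}$, and in the worst case over networks it is optimal up to a factor of order $\log^{3/2}(2r)$. The upper bound also holds for nonconvex models when the load penalty is exact. It remains open whether the logarithmic factor is necessary, and whether the same accuracy can be guaranteed for each output separately.

\appendix

\subsection{Proof of Theorem \ref{thm:area}}\label{app:area}
We use an area argument of the kind that is standard for monotone maps \cite{AA}. Write $v(t,z)$ for the optimal cost. It is concave in $t\in\R$ and convex in $z\in I$, where $I$ is the interval of feasible loads.

Put \eqref{eq:opf} in standard form. Each basis is primal feasible on an interval of $z$ and dual feasible on an interval of $t$. The endpoints of these finitely many intervals divide $\R\times I$, up to a null set, into open rectangles. On each rectangle one basis is optimal throughout, so
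\[
v(t,z)=a_0+a_1t+a_2z+a_3tz
\]
for constants $a_0,\dots,a_3$. There, the regional generation is $\partial_tv=a_1+a_3z$ and the price is $\lambda_j=\partial_zv=a_2+a_3t$. Hence $S=a_3$, and $\nabla v$ is an affine map with determinant $-S^2$.

We claim that $\nabla v$ is injective on the union of the rectangles with $S\ne0$. Suppose that distinct points $q,q'$ of this union have the same gradient $(G,\lambda)$. Both are then saddle points of $v(t,z)-Gt-\lambda z$. The saddle points of a concave--convex function form a convex set. Thus all points of the segment $[q,q']$ near $q$ also have gradient $(G,\lambda)$. This is impossible, because $\nabla v$ is invertible on the rectangle containing $q$.

The integral in the theorem is therefore the area of a subset of $[0,U_i]\times[-\Lambda,\Lambda]$. The tail bound follows from Markov's inequality.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
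Set
\begin{gather*}
u=U/4,\qquad \eta=10\sigma/\Lambda\le1/10,\\
h=\min\Big\{\frac1{20},\sqrt{\frac{\Delta\lfloor1/\varrho\rfloor}{2\eta u}}\Big\},\qquad K=\lfloor1/h\rfloor,\\
z_0=2\eta uh^2\le\Delta\lfloor1/\varrho\rfloor .
\end{gather*}
Since $\lfloor1/\varrho\rfloor\ge1/(2\varrho)$, we have $uh\ge c\min\{U,\tau\}$.

\emph{Step 1: a network with three generators.}
Buses $0,1,2$ are generators with limits $[0,U]$. Their costs $f_0,f_1,f_2$ are independent and uniform on $[\sigma,2\sigma]$, $[4\sigma,5\sigma]$ and $[8\sigma,9\sigma]$. The load buses are $v_1,\dots,v_K$. The lines are as follows.
\begin{itemize}
\item Line $e_k$, of susceptance $b$, runs to $v_k$ from $v_{k+2}$, or from bus $0$ if $k+2>K$. These lines form an odd feeder and an even feeder.
\item Bus $1$ is joined to each $v_k$ with susceptance $\eta h\min\{k,2\}$.
\item Bus $2$ is joined to $v_1$ and to $v_2$, each with susceptance $\eta$.
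\item Buses $1$ and $2$ are each joined to bus $0$ by a line that brings their total incident susceptance to $1$.
\end{itemize}
The last item is possible because the other susceptances at either bus sum to at most $2\eta$. All lines other than the $e_k$ have limits too large to bind.

Each $v_k$ has nominal load $uh/2$, and $v_1$ and $v_2$ each have an additional load $u$. The total nominal load lies between $2.4u$ and $2.5u$. Let $D_k\ge u$ be the nominal load on $v_k,v_{k-2},\dots$. The private choice is whether to add $z=0$ or $z=z_0$ to the load at $v_1$. Let $\chi_k$ equal $1$ for odd $k$ and $0$ for even $k$. Give $e_k$ the limits $\pm\overline p_k$, where
\[
\overline p_k=D_k-\eta(\beta_k-\chi_kuh^2),\qquad \beta_k=u\Big(kh-\frac{k^2h^2}2\Big).
\]
These limits are positive, since $\beta_k\le u/2$.

\emph{Step 2: the limit $b\to\infty$.}
A unit transfer between two buses puts a flow of at most $1$ on any line. The angle differences along the feeders therefore tend to zero as $b\to\infty$. In the limit, the outputs of buses $1$ and $2$ divide among their lines in proportion to susceptance. By conservation, the flow on $e_k$ converges, as an affine function of $(g_1,g_2,z)$, to
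\[
D_k+\chi_kz-\eta(g_2+khg_1).
\]
This is positive when $g_1,g_2\in(0,u)$, so the lower limit is then slack. The upper limit reads
\begin{equation}\label{eq:con}
g_2+khg_1\ge\beta_k+\chi_k(z/\eta-uh^2).
\end{equation}
The shift $z/\eta-uh^2$ equals $-uh^2$ at $z=0$ and $+uh^2$ at $z=z_0$.

For $2\le n\le K-1$, consider the point
\[
P_n=\big(u(1-nh),\ uh^2(n^2-1)/2\big)
\]
in the $(g_1,g_2)$ plane. Direct substitution shows that, at $P_n$,
\[
g_2+khg_1-\beta_k=\frac{uh^2}2\big((n-k)^2-1\big).
\]
If $z=0$ and $n$ is odd, then $P_n$ satisfies \eqref{eq:con} with equality for $k=n\pm1$ and strictly for all other $k$. If $z=z_0$ and $n$ is even, the same is true of $P_n+(0,uh^2)$. At each of these vertices, $g_1,g_2\in(0,u)$, and power balance gives $g_0\in(0.4u,2.6u)$. No generator limit binds.

After eliminating $g_0$, the objective is a constant plus
\[
(f_2-f_0)(g_2+\rho g_1),\qquad \rho=\frac{f_1-f_0}{f_2-f_0}\in\Big[\frac14,\frac23\Big].
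\]
The vertex with index $n$ is optimal when $\rho\in[(n-1)h,(n+1)h]$. It is the unique optimum when $\rho$ is interior to this interval. For either parity of $n$, these intervals cover $[0.1,0.9]$.

\emph{Step 3: finite susceptances.}
There are finitely many vertices. Each is defined by two independent equalities, and all its other constraints are strict. We can therefore fix a finite $b$ so large that the following statements hold.
\begin{itemize}
\item Each vertex moves by at most $uh/4$, its other constraints stay strict, and $g_0\in(0.3u,2.7u)$ there.
\item The slopes of the constraints still increase with $k$, and for either parity the optimality intervals still cover $[1/4,2/3]$.
\item In the flow on each $e_k$, the coefficient of $-g_2$ is at least $0.9\eta$.
\end{itemize}
The unperturbed vertices for odd and even $n$ have first coordinates at least $uh$ apart. Hence, for almost every cost vector,
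\begin{equation}\label{eq:gap}
|g_1^\star(z_0)-g_1^\star(0)|\ge uh/2 .
\end{equation}

Let $\mu,\mu'\ge0$ be the multipliers of the two binding lines. Stationarity in $g_2$ gives $0.9\eta(\mu+\mu')\le f_2-f_0\le8\sigma$. The price at a load bus is $f_0$ plus the sum of each multiplier times the flow placed on its line by a unit transfer from bus $0$. Its absolute value is thus at most
\[
2\sigma+\frac{8\sigma}{0.9\eta}\le0.02\Lambda+0.89\Lambda<\Lambda .
\]

\emph{Step 4: many copies.}
Take $r/3$ copies with independent costs, and join their buses $0$ in a path by lines with limits $\pm u/100$. Flow on these lines acts on a copy only as an injection at its bus $0$. It changes $g_0$ by at most $u/50$, so the generator limits remain slack. The optimal $(g_1,g_2)$ and the prices in each copy are therefore as in Step 3. Let $\mathcal D$ consist of the $2^{r/3}$ load vectors obtained by choosing $z\in\{0,z_0\}$ in each copy. This proves the first claim.

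Choose $d$ uniformly from $\mathcal D$. Fix a copy, and condition on all costs and on the choices in the other copies. The two remaining load vectors are joined by at most $\lfloor1/\varrho\rfloor$ adjacent steps, all feasible by convexity. The two laws of the reported value $Y$ of $g_1$ are therefore within a factor $e$ of each other. Writing $\E_0$ and $\E_{z_0}$ for the corresponding expectations, \eqref{eq:gap} gives
\begin{multline*}
\E_0|Y-g_1^\star(0)|+\E_{z_0}|Y-g_1^\star(z_0)|\\
\ge e^{-1}\E_0\big[|Y-g_1^\star(0)|+|Y-g_1^\star(z_0)|\big]\ge\frac{uh}{2e}.
\end{multline*}
Each copy thus contributes at least $uh/(4e)$ to the expected $\ell_1$ error. Some fixed $d\in\mathcal D$ has expected error at least the average over $\mathcal D$, which is at least $r\,uh/(12e)\ge c\,r\min\{U,\tau\}$. This proves the second claim.

\end{document}
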